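\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,adjustbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ip}[2]{\langle #1 \vert #2 \rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cell}[1]{\begin{tabular}{c}#1\end{tabular}}

\title{Tight Complexity Bounds for Entropy Estimation\\ by a Converse to Quantum Sample-to-Query Lifting}
\author{Claude}
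\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For entropy estimation, quantum sample-to-query lifting gives lower bounds that are sums, such as $\sqrt{d/\varepsilon}+1/\varepsilon$. The standard algorithms have costs that are products, such as $\sqrt d/\varepsilon$. We show that the sums are correct. The quantum query complexity of estimating the Shannon entropy in dimension $d$ to within $\varepsilon$ is $\Theta(\sqrt{d/\varepsilon}+\log(d)/\varepsilon)$. The von Neumann entropy can be estimated with $O(d/\sqrt\varepsilon+\log(d)/\varepsilon)$ queries, which is optimal up to a factor $\log^{3/2}d$ in the first term. Both results extend to R\'enyi entropies of all orders below $1$. We also determine, up to a constant factor, the complexity of the entanglement entropy problem of She and Yuen for all orders in $[1,2]$. For the original order $2$ and gap $\Delta$ it is $\Theta(d/\sqrt\Delta+d^{1/4}/\Delta)$. All the upper bounds follow from one general estimation theorem.
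\end{abstract}

\tableofcontents

\section{Introduction}

Quantum sample-to-query lifting \cite{WZ25,TWZ25} limits how much a tester gains from holding the circuit that prepares a state, rather than copies of the state. We consider two forms of such access.

\begin{definition}[Purified access and reflection access]
Let $\ket\psi\in\C^d\otimes\C^{d'}$ be a purification of a state $\rho$ on $\C^d$. Purified access means queries to $U$ and $U^\dag$, where $U$ is a unitary with $U\ket0=\ket\psi$. Reflection access means queries to $R_\psi=I-2\ket\psi\!\bra\psi$. Queries may be controlled. A probability distribution is identified with a diagonal state $\rho$.
\end{definition}

\begin{theorem}[Lifting \cite{TWZ25}]
A state testing problem with sample complexity $S$ requires $\Omega(\sqrt S)$ queries with purified access.
\end{theorem}

Chen, Wang, and Zhang \cite{CWZ25} drew a long list of lower bounds from this theorem. A sample complexity usually has one term for the bias of an estimator and another for its variance, and the lifted bounds inherit that shape. For the Shannon entropy, their bound and the algorithm of \cite{SJ25} give
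\[
\Omega\Bigl(\sqrt{\frac{d}{\varepsilon\log d}}+\frac{\log d}{\varepsilon}\Bigr)
\qquad\text{and}\qquad
\widetilde O\Bigl(\frac{\sqrt d}{\varepsilon}\Bigr).
\]
These agree, up to logarithms, when either parameter is constant. At $\varepsilon=1/d$ they are about $d$ and $d^{3/2}$. The product is what one expects from running a subroutine of cost $\sqrt d$ inside amplitude estimation. Moreover, lifting can be polynomially loose: for uniformity testing it gives $d^{1/4}$, while the truth is $d^{1/3}$ (see \cite{CKO25}).

We prove that for entropy it is the algorithms that can be improved. Let $\mathrm S_\alpha(\rho)=\frac1{1-\alpha}\ln\tr\rho^\alpha$ and $\mathrm S_1(\rho)=-\tr\rho\ln\rho$, and put
\[
v_1(d)=\ln d,\qquad v_\alpha(d)=d^{\abs{1-\alpha}/(2\alpha)}\quad(\alpha\ne1).
\]
Throughout, $\alpha$ is fixed and constants may depend on it. We assume that $d$ exceeds a sufficiently large constant and that $\varepsilon,\Delta>0$ are below a sufficiently small constant. No relation between them and $d$ is assumed. The two tasks below are defined in Problems~\ref{prob:entropy} and~\ref{prob:ent}.

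\begin{theorem}[Main theorem]\label{thm:main}
\leavevmode
\begin{enumerate}
\item For $0<\alpha\le1$, estimating $\mathrm S_\alpha$ of a distribution with purified access has query complexity
\[
\Theta\bigl((d/\varepsilon)^{1/(2\alpha)}+v_\alpha(d)/\varepsilon\bigr).
\]
\item For $0<\alpha\le1$, estimating $\mathrm S_\alpha$ of a quantum state with purified access has query complexity
\[
O\bigl(\sqrt d\,(d/\varepsilon)^{1/(2\alpha)}+v_\alpha(d)/\varepsilon\bigr).
\]
This is optimal up to a factor $O(\log^{3/2}d)$ in the first term. Both statements also hold for the entanglement entropy problem with gap $\Delta=\varepsilon$.
\item For $1\le\alpha\le2$, the entanglement entropy problem with gap $\Delta$ has query complexity
\[
\Theta\bigl(d/\sqrt\Delta+v_\alpha(d)/\Delta\bigr).
\]
\end{enumerate}
\end{theorem}

The algorithms have two phases. The first prepares a Gaussian state centered at the resolvents of $\rho$, magnified by a factor $s$. For the von Neumann entropy this costs $O(ds)$ queries. We never measure this state. Its presence lowers the cost of applying a phase proportional to the entropy, to $O(d/s+\log d)$ queries per unit of phase. The second phase uses this to perform phase estimation. The total cost is $O(ds+(d/s+\log d)/\varepsilon)$, and we take $s=\varepsilon^{-1/2}$.

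Theorem~\ref{thm:converse} is the general form of this argument. It is a partial converse to lifting: for the functionals it covers, it attains the square root of a bias term plus a variance term. Its proof goes through the adversary bound for state conversion \cite{LMR+11,Bel15,BY23}. We therefore bound queries only and make no claim about gate complexity.

Paying for a setup in order to speed up estimation is a familiar idea for collision statistics. It underlies the uniformity tester of \cite{CKO25}, and it gives a term $\sqrt{k/\varepsilon}$ in the work of Belovs and Rosmanis \cite{BR20} on estimating the size $k$ of a set. The new step is to find a setup state that works for non-polynomial functionals of non-commuting inputs and also speeds up its own preparation.

\subsection{Spotlight}

Table~\ref{tab:main} lists the principal cases.

\begin{table}[!htp]
\centering
\caption{Quantum query complexity of entropy problems.}\label{tab:main}
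\adjustbox{max width=\textwidth}{
\begin{tabular}{ccccc}
\toprule
Problem & Previous upper bound & Previous lower bound & This Paper & Optimal?\\
\midrule
Shannon Entropy
& \cell{$\widetilde O(\frac{\sqrt d}{\varepsilon})$\\ \cite{SJ25}}
& \cell{$\Omega(\sqrt{\frac{d}{\varepsilon\log d}}+\frac{\log d}{\varepsilon})$\\ \cite{CWZ25}}
& $\Theta(\sqrt{\frac d\varepsilon}+\frac{\log d}{\varepsilon})$ & Yes\\ \midrule
\cell{Von Neumann\\ Entropy}
& \cell{$\widetilde O(\frac{d}{\varepsilon^{1.5}})$ \cite{GL20};\\ see also \cite{HLZ+26}}
& \cell{$\widetilde\Omega(\frac d{\sqrt\varepsilon}+\frac1\varepsilon)$\\ \cite{Wan26,HLZ+26}}
& $O(\frac d{\sqrt\varepsilon}+\frac{\log d}{\varepsilon})$ & Up to $\log^{3/2}d$\\ \midrule
\cell{Entanglement Entropy\\ Problem ($\alpha=2$)}
& \cell{$O(\frac d\Delta)$\\ \cite{Weg25}}
& \cell{$\widetilde\Omega(\sqrt{\frac d\Delta}+\frac{d^{1/4}}\Delta)$\\ \cite{CWZ25}}
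& $\Theta(\frac d{\sqrt\Delta}+\frac{d^{1/4}}\Delta)$ & Yes\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Upper bounds.}
Since \cite{CWZ25}, nearly quadratic sample lower bounds for the von Neumann entropy have been proved \cite{FOW26,Wan26}, and faster query algorithms have appeared. Huang et al.\ \cite{HLZ+26} match the lifted precision exponent for Tsallis entropy. Xiong, Gao, and Li \cite{XGL26} match the lifted bounds for R\'enyi entropy, up to logarithms, when $0<\alpha\le1/2$. In that range the bias term already grows at least as fast as $1/\varepsilon$. To our knowledge, Theorem~\ref{thm:main} is the first result to match the lifted bounds jointly in $d$ and $\varepsilon$ for $1/2<\alpha\le1$, including the Shannon and von Neumann entropies.

\paragraph{Lower bounds.}
For distributions we remove the logarithmic loss of lifting. For the entanglement entropy problem we raise the term $\sqrt{d/\Delta}$ to $d/\sqrt\Delta$ for every order. The lower bound in part 2 of Theorem~\ref{thm:main} is known up to logarithmic factors \cite{Wan26} (see also \cite{XGL26,HLZ+26}). We include a short direct proof with an explicit logarithmic factor.

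\subsection{Organization of this paper}

Section~\ref{sec:upper} proves the general estimation theorem and the upper bounds (Theorems~\ref{thm:upper} and~\ref{thm:ent-upper}). Section~\ref{sec:lower} proves the lower bounds (Lemma~\ref{lem:two-point} and Theorems~\ref{thm:lb-classical}, \ref{thm:lb-quantum}, and~\ref{thm:lb-refl}). Together these give Theorem~\ref{thm:main}. Section~\ref{sec:discussion} lists open questions.

\section{List of Quantum Query Upper Bounds}\label{sec:upper}

All algorithms in this section use one copy of $\ket\psi$ and queries to $R_\psi$. Purified access provides the copy with one query and each reflection with two. The dimension $d'$ is arbitrary. We write $\norm\cdot_2$ for the Hilbert--Schmidt norm.

\subsection{A converse to lifting}

Let $\mathcal S$ be a set of states on $\C^d$. Let $e\colon\mathcal S\to\mathcal F$ be a map into a separable real Hilbert space, which we call the feature map.

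\begin{definition}[Expansion]
A function $Z\colon\mathcal S\times\mathcal S\to\mathbb R$ has an $(a,b)$-expansion if there are $d\times d$ matrices $X(\rho,\sigma)$ such that, for all $\rho,\sigma\in\mathcal S$:
\begin{enumerate}
\item $Z(\rho,\sigma)=\tr[(\rho-\sigma)X(\rho,\sigma)]$;
\item $X(\sigma,\rho)=\pm X(\rho,\sigma)^\dag$, with the same sign for all pairs;
\item $\sqrt\rho\,X(\rho,\sigma)=A_\rho+B_\rho(e(\sigma)-e(\rho))$, where $\norm{A_\rho}_2\le a$ and $B_\rho\colon\mathcal F\to(\C^{d\times d},\norm\cdot_2)$ is a real-linear map of Hilbert--Schmidt norm at most $b$.
\end{enumerate}
\end{definition}

\begin{theorem}[General estimation theorem]\label{thm:converse}
Let $F\colon\mathcal S\to\mathbb R$. Suppose that $F(\rho)-F(\sigma)$ has an $(a,b)$-expansion and that $\norm{e(\rho)-e(\sigma)}^2$ has a $(0,b)$-expansion. For $\eta>0$ and $0<\delta<1$, there is a circuit with
\[
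O\Bigl(\frac1{\delta^2}\Bigl(1+\frac b{\sqrt\eta}+\frac a\eta\Bigr)\Bigr)
\]
queries to $R_\psi$ that maps every purification $\ket\psi$ of every $\rho\in\mathcal S$ to within distance $\delta$ of a state $\ket\psi\ket{\zeta_\rho}$. A fixed measurement of $\ket{\zeta_\rho}$ returns $F(\rho)$ to within $\eta$ with probability at least $15/16$.
\end{theorem}

In the proof, $\psi$ and $\phi$ purify $\rho$ and $\sigma$, and $\Lambda=\ket\psi\!\bra\psi-\ket\phi\!\bra\phi$. A function $M(\psi,\phi)$ has \emph{cost at most $L$} if there are vectors $u_\psi,w_\psi$ of norm at most $\sqrt L$ with
\[
M(\psi,\phi)=\bra{u_\psi}(\Lambda\otimes I)\ket{w_\phi}\qquad\text{for all }\psi,\phi.
\]
By rescaling, it suffices that $\sup\norm{u_\psi}\cdot\sup\norm{w_\psi}\le L$. Taking direct sums or direct integrals shows that cost is subadditive under sums and integrals. Cost is unchanged if $M$ is multiplied by a phase depending only on $\psi$ or only on $\phi$, or is replaced by $\overline{M(\phi,\psi)}$.

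The first lemma is the known state conversion theorem \cite{LMR+11,Bel15}. We give the proof in the style of \cite{BY23}.

\begin{lemma}\label{lem:conversion}
Let $y_\psi$ be unit vectors such that $\ip\psi\phi-\ip{y_\psi}{y_\phi}$ has cost at most $L>0$. Then $\lceil4L/\delta^2\rceil$ queries to $R_\psi$ map $\psi$ to within $\delta$ of $y_\psi$.
\end{lemma}

\begin{proof}
Call the difference $M$, and omit identity factors. Since $M$ is Hermitian,
$M(\psi,\phi)=\bra{u_\psi}\Lambda\ket{w_\phi}=-\bra{w_\psi}\Lambda\ket{u_\phi}$. Put
\[
z_\psi=8^{-1/2}\bigl[(R_\psi u_\psi+w_\psi)\oplus(u_\psi-R_\psi w_\psi)\bigr],
\qquad\text{so that }\norm{z_\psi}^2\le L.
\]
We have $R_\psi R_\phi-I=2R_\psi\Lambda=-2\Lambda R_\phi$. In $\bra{z_\psi}(R_\psi R_\phi-I)\ket{z_\phi}$, the terms with two $u$'s or two $w$'s therefore cancel, and the rest sum to $M(\psi,\phi)$. So the families $\psi\oplus z_\psi$ and $y_\psi\oplus R_\psi z_\psi$ have the same inner products. After enlarging the space, one unitary maps the first family to the second. Following it by a query on the second summand maps $\psi\oplus z_\psi$ to $y_\psi\oplus z_\psi$.

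Start from $n^{-1/2}(\sum_{j=1}^n\ket j\ket\psi\oplus z_\psi)$. For $j=1,\dots,n$, apply this step to branch $j$ and the last summand. The result is $n^{-1/2}(\sum_j\ket j\ket{y_\psi}\oplus z_\psi)$. Omitting $z_\psi$ at both ends causes error at most $2\sqrt{L/n}$.

All states of the circuit are polynomials of bounded degree in the entries of $\psi$ and $\bar\psi$. They span a finite-dimensional space, so a finite-dimensional workspace suffices.
\end{proof}

The second lemma is the source of the speedup. Let $K_s(\rho,\sigma)=\exp(-s^2\norm{e(\rho)-e(\sigma)}^2/2)$.

\begin{lemma}\label{lem:cost}
If $Z$ has an $(a,b)$-expansion and $s>0$, then $\ip\psi\phi\,Z(\rho,\sigma)K_s(\rho,\sigma)$ has cost at most $2(a+b/s)$.
\end{lemma}

\begin{proof}
For $x\in\mathcal F$, let $c(x)=\exp(-\norm x^2/2)\bigoplus_{n\ge0}x^{\otimes n}/\sqrt{n!}$ be the coherent state, so that $\ip{c(x)}{c(x')}=\exp(-\norm{x-x'}^2/2)$. Differentiating this identity shows two facts. The derivatives of $c$ at $x$ in directions $g$ and $g'$ have inner product $\langle g,g'\rangle$. The derivative in direction $g$ has inner product $\langle g,x'-x\rangle\ip{c(x)}{c(x')}$ with $c(x')$. Treating real and imaginary parts separately, each bounded real-linear $\ell\colon\mathcal F\to\C$ thus has a vector $c(x;\ell)$ with
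\[
\ip{c(x;\ell)}{c(x')}=\ell(x'-x)\ip{c(x)}{c(x')},\qquad \norm{c(x;\ell)}=\norm\ell_2.
\]

Let $X=X(\rho,\sigma)$ act on the first tensor factor. Expanding $\Lambda$ gives
\begin{equation}\label{eq:split}
\ip\psi\phi\,\tr[(\rho-\sigma)X]=\bra\psi X\Lambda\ket\phi+\bra\psi\Lambda X\ket\phi.
\end{equation}
Write $\ket\psi=(\sqrt\rho\otimes I)\ket\Omega$, where $\Omega$ has the Schmidt vectors of $\psi$ and all its nonzero Schmidt coefficients are $1$. The map $Y\mapsto\bra\Omega(Y\otimes I)$ is a contraction from $\norm\cdot_2$ to the Euclidean norm. Condition 3 then gives, in a fixed orthonormal basis,
\[
\bra\psi X=\sum_j\bigl(a_j+\ell_j(e(\sigma)-e(\rho))\bigr)\bra j,
\qquad\sum_j\abs{a_j}^2\le a^2,\quad\sum_j\norm{\ell_j}_2^2\le b^2,
\]
where $a_j$ and $\ell_j$ depend only on $\psi$. Take
\[
u_\psi=\sum_j\ket j\otimes\bigl(\bar a_j\,c(se(\rho))+s^{-1}c(se(\rho);\ell_j)\bigr),
\qquad w_\phi=\phi\otimes c(se(\sigma)).
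\]
Then $\bra{u_\psi}\Lambda\ket{w_\phi}=K_s\bra\psi X\Lambda\ket\phi$, with $\norm{u_\psi}\le a+b/s$ and $\norm{w_\phi}=1$. By condition 2, the second term of \eqref{eq:split} is obtained from the first, up to sign, by exchanging $\psi$ and $\phi$ and conjugating. The same bound applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\mu$ be the centered Gaussian density with standard deviation $2/\eta$. Define
\[
g_\rho(\omega)=\sqrt{\mu(\omega)}\exp(i\omega F(\rho)),\qquad \zeta_\rho=c(se(\rho))\otimes g_\rho .
\]
Measuring $g_\rho$ in the Fourier basis gives a Gaussian with mean $F(\rho)$ and standard deviation $\eta/4$. Chebyshev's inequality gives the stated accuracy.

For $y_\psi=\psi\otimes\zeta_\rho$ we have
\[
\ip\psi\phi-\ip{y_\psi}{y_\phi}=\ip\psi\phi(1-K_s)+\ip\psi\phi K_s\,(1-\ip{g_\rho}{g_\sigma}).
\]
Since $1-K_s=\int_0^s r\norm{e(\rho)-e(\sigma)}^2K_r\dd r$, Lemma~\ref{lem:cost} bounds the cost of the first term by $\int_0^sr\,(2b/r)\dd r=2bs$. For the second term, use
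\[
1-\ip{g_\rho}{g_\sigma}=i\,(F(\rho)-F(\sigma))\;\E_{\omega\sim\mu}\int_0^\omega\exp(-itF(\rho))\exp(itF(\sigma))\dd t.
\]
Its cost is at most $\E\abs\omega\cdot2(a+b/s)\le4(a+b/s)/\eta$. With $s=\eta^{-1/2}$, the total is at most $6b/\sqrt\eta+4a/\eta$. Apply Lemma~\ref{lem:conversion}.
\end{proof}

\subsection{Entropy estimation}

\begin{problem}[Entropy estimation]\label{prob:entropy}
Given purified access to a $d$-dimensional distribution or state $\rho$, output $\mathrm S_\alpha(\rho)$ to within $\varepsilon$ with probability at least $2/3$.
\end{problem}

For the Shannon entropy, the bound $\widetilde O(\sqrt d/\varepsilon^2)$ of \cite{LW19} was improved to $\widetilde O(\sqrt d/\varepsilon^{1.5})$ in \cite{GL20} and to $\widetilde O(\sqrt d/\varepsilon)$ in \cite{SJ25}. Algorithms for quantum states and for other orders appear in \cite{GL20,WGL+24,WZL24,HLZ+26,XGL26}.

We treat distributions and states together. For distributions, let $\mathcal H$ be the space of real diagonal matrices and let $\kappa=1$. For states, let $\mathcal H$ be the space of Hermitian matrices and let $\kappa=d$. In both cases an orthonormal basis $(H_j)$ of $\mathcal H$ satisfies $\sum_jH_j^2=\kappa I$. Put $f_\alpha(x)=x^\alpha$ for $\alpha\ne1$, and $f_1(x)=-x\ln x$.

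\begin{proposition}\label{prop:features}
Let $0<\alpha\le2$, $\tau>0$, $\mathcal S\subseteq\mathcal H$, and $F(\rho)=\tr f_\alpha(\rho+\tau)$. The hypotheses of Theorem~\ref{thm:converse} hold with $a=\sqrt V$ and $b=O(\sqrt{\kappa B})$, where
\[
B=\sup_{\rho\in\mathcal S}\tr[\rho(\rho+\tau)^{\alpha-2}],\qquad
V=\sup_{\rho\in\mathcal S}\tr[\rho f_\alpha'(\rho+\tau)^2].
\]
\end{proposition}

For constant $\delta$, the number of queries is thus $O(1+\sqrt{\kappa B/\eta+V/\eta^2})$. The quantities $\kappa B$ and $V$ play the roles of the bias and variance constants of a plug-in estimator.

\begin{proof}
For $\alpha=2$, take $e(\rho)=\rho\in\mathcal H$. Use $X=\rho-\sigma$ for the squared distance and $X=2(\rho+\tau)+(\sigma-\rho)$ for $F$. The map $H\mapsto\sqrt\rho H$ on $\mathcal H$ has squared Hilbert--Schmidt norm $\kappa\tr\rho=\kappa$, as required.

Now let $\alpha<2$. Put $G_t(\rho)=(\rho+\tau+t)^{-1}$ and
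\[
e(\rho)=\bigl(G_t(\rho)-G_t(0)\bigr)_{t>0}\in\mathcal F=L^2\bigl((0,\infty),\,t^{\alpha+1}\mathrm dt;\,\mathcal H\bigr).
\]
The norm is finite because the difference is $O(t^{-2})$ at infinity. Abbreviate $G=G_t(\rho)$, $G'=G_t(\sigma)$, and $E=G'-G=G'(\rho-\sigma)G$. As a function of $t$, the matrix $E$ is $e(\sigma)-e(\rho)$.

Suppose $C_t$ is a real function of $\rho$ with $\abs{C_t}\le3G/t$. By Parseval's identity, the map $(Y_t)\mapsto\int_0^\infty t^{\alpha+1}\sqrt\rho\,C_tY_t\dd t$ on $\mathcal F$ has squared Hilbert--Schmidt norm
\begin{equation}\label{eq:hs}
\kappa\int_0^\infty t^{\alpha+1}\tr(\rho C_t^2)\dd t
\le9\kappa\int_0^\infty t^{\alpha-1}\tr(\rho G^2)\dd t
\le9\,\Gamma(\alpha)\Gamma(2-\alpha)\,\kappa B.
\end{equation}
We put both expansions in this form.

\emph{The squared distance.} Since $\tr E^2=\tr[(\rho-\sigma)GEG']$, we take $X=\int_0^\infty t^{\alpha+1}GEG'\dd t$. It satisfies $X(\sigma,\rho)=-X(\rho,\sigma)^\dag$. From $\partial_tE=G^2-G'^2$ we get $GEG'=-G\,\partial_tE-G^2E$. Integration by parts yields
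\[
X=\int_0^\infty t^{\alpha+1}C_tE\dd t,\qquad C_t=\frac Gt(\alpha+1-2tG).
\]
The boundary term $t^{\alpha+1}GE$ vanishes at $0$ and at infinity. Since $0\le tG\le I$, we have $\abs{C_t}\le3G/t$, so \eqref{eq:hs} gives a $(0,b)$-expansion.

\emph{The functional.} Let $c_\alpha=\sin(\pi\alpha)/\pi$ for $\alpha\ne1$ and $c_1=1$. The standard integral representations are
\begin{equation}\label{eq:integral}
f_\alpha(x)=c_\alpha\int_0^\infty h_t(x)\dd t,\qquad
h_t(x)=\begin{cases}
t^{\alpha-1}x/(x+t),&0<\alpha<1,\\
x/(x+t)-x/(1+t),&\alpha=1,\\
-t^{\alpha-2}x^2/(x+t),&1<\alpha<2.
\end{cases}
\end{equation}
In each case, $h_t(x)$ equals $-t^\alpha/(x+t)$ plus an affine function of $x$. So the divided difference $f_\alpha[x,y]=(f_\alpha(x)-f_\alpha(y))/(x-y)$, extended by continuity, satisfies
\[
f_\alpha[x,y]=f_\alpha'(x)+c_\alpha\int_0^\infty\frac{t^\alpha}{x+t}\Bigl(\frac1{y+t}-\frac1{x+t}\Bigr)\dd t.
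\]
Let $\rho=\sum\lambda P_\lambda$ and $\sigma=\sum\mu Q_\mu$ be the spectral decompositions, including the kernels. Take
\[
X=\sum_{\lambda,\mu}f_\alpha[\lambda+\tau,\mu+\tau]P_\lambda Q_\mu
=f_\alpha'(\rho+\tau)+\int_0^\infty t^{\alpha+1}\frac{c_\alpha G}{t}E\dd t.
\]
Then $X(\sigma,\rho)=X(\rho,\sigma)^\dag$. Since $\tr[(\rho-\sigma)P_\lambda Q_\mu]=(\lambda-\mu)\tr(P_\lambda Q_\mu)$, we have $\tr[(\rho-\sigma)X]=F(\rho)-F(\sigma)$. Finally, $A_\rho=\sqrt\rho f_\alpha'(\rho+\tau)$ has norm at most $\sqrt V$, and \eqref{eq:hs} applies to the integral.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\alpha\le2$. One copy of $\ket\psi$ and $O(Q)$ queries to $R_\psi$ suffice to estimate $\mathrm S_\alpha(\rho)$ to within $\varepsilon$ with probability at least $2/3$, where
\[
Q=\sqrt\kappa\,(d/\varepsilon)^{1/(2\min\{\alpha,1\})}+v_\alpha(d)/\varepsilon.
\]
\end{theorem}

\begin{proof}
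Let $\lambda_i$ range over the nonzero eigenvalues of $\rho$.

\emph{The case $\alpha=1$.} By uniform continuity, choose $0<\tau\le1$ so that $\tr f_1(\rho+\tau)$ is always within $\varepsilon/2$ of $\mathrm S_1(\rho)$. We have $B\le d$ and $V=O(1+\sup_\rho\sum_i\lambda_i\ln^2\lambda_i)=O(\log^2d)$. Apply Proposition~\ref{prop:features} and Theorem~\ref{thm:converse} with $\eta=\varepsilon/2$ and $\delta=1/100$.

\emph{The case $\alpha\ne1$.} Let $M_0=\min\{1,d^{1-\alpha}\}$ be the least possible value of $\tr\rho^\alpha$. Let $J$ be the least integer for which $2^JM_0$ is at least the largest possible value. Fix $M=2^jM_0$ with $0\le j\le J$. Under the promise $\tr\rho^\alpha\le M$, we first estimate $\tr\rho^\alpha$ to within $\varepsilon M$, using $\eta=\varepsilon M/2$.

If $\alpha>1$, then $\sum\lambda_i^{\alpha-1}\le d^{1/\alpha}M^{1-1/\alpha}$ by H\"older's inequality, and $\sum\lambda_i^{2\alpha-1}\le M^{2-1/\alpha}$. For sufficiently small $\tau$, the shift by $\tau$ changes the trace by at most $\eta$, and
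\[
\sqrt{\kappa B/\eta}+\sqrt V/\eta=O\Bigl(M^{-1/(2\alpha)}\bigl(\sqrt{\kappa d^{1/\alpha}/\varepsilon}+1/\varepsilon\bigr)\Bigr).
\]

If $\alpha<1$, define $\tau$ by $d\tau^\alpha=\eta$. The shift again changes the trace by at most $\eta$. We have $B\le d\tau^{\alpha-1}$, so $B/\eta\le1/\tau$. For $\alpha\ge1/2$, H\"older's inequality gives $V\le d^{1/\alpha-1}M^{2-1/\alpha}$. For $\alpha<1/2$ we have $V\le d\tau^{2\alpha-1}$, so $\sqrt V/\eta\le\tau^{-1/2}$. Hence
\[
\sqrt{\kappa B/\eta}+\sqrt V/\eta=O\bigl(M^{-1/(2\alpha)}Q\bigr).
\]

In both cases the bound is $O(2^{-j/(2\alpha)}Q)$, and $2^{-j/(2\alpha)}Q=\Omega(1)$. One run therefore uses $O(\delta^{-2}2^{-j/(2\alpha)}Q)$ queries.

Now go through $j=J,J-1,\dots,0$. At stage $j$, take the median $\widehat F$ of $n_j=O(j+1)$ runs, with $n_j$ chosen so that the median of ideal runs fails with probability at most $2^{-j}/10$. If $\widehat F\ge M/4$, stop and output $\ln\widehat F/(1-\alpha)$. Otherwise $\tr\rho^\alpha\le M/2$, which is the promise for the next stage. Unless a stage fails, we stop by $j=0$, and then $\abs{\widehat F-\tr\rho^\alpha}\le4\varepsilon\widehat F$. The entropy error is $O(\varepsilon)$, and we rescale $\varepsilon$.

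An ideal run returns $\ket\psi$ intact, so all runs can share one copy. Use $\delta=1/(100n_j(j+1)^2)$ at stage $j$. The conversion errors then sum to less than $1/50$, and the ideal failure probabilities sum to at most $1/5$. The number of queries is $O(\sum_j(j+1)^72^{-j/(2\alpha)}Q)=O(Q)$.
\end{proof}

\subsection{The entanglement entropy problem}

\begin{problem}[Entanglement entropy problem \cite{SY23,CWZ25}]\label{prob:ent}
Given only reflection access to $\ket\psi\in\C^d\otimes\C^d$ with reduced state $\rho$, decide with probability at least $2/3$ whether $\mathrm S_\alpha(\rho)\le a$ or $\mathrm S_\alpha(\rho)\ge a+\Delta$. The complexity with gap $\Delta$ is the maximum over $0<a\le\ln d-\Delta$.
\end{problem}

For $\alpha=2$, Weggemans \cite{Weg25} gave an algorithm with $O(d/\Delta)$ queries.

\begin{theorem}\label{thm:ent-upper}
For $0<\alpha\le2$, the entanglement entropy problem can be solved with
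$O(\sqrt d\,(d/\Delta)^{1/(2\min\{\alpha,1\})}+v_\alpha(d)/\Delta)$ queries.
\end{theorem}

\begin{proof}
Maximally entangle the query register with a reference of dimension $d^2$. The projection of this state by $\ket\psi\!\bra\psi\otimes I$ is $d^{-1}\ket\psi\ket{\bar\psi}$. The amplitude is known, so exact amplitude amplification \cite{BHMT02} produces $\ket\psi$ with $O(d)$ queries. Apply Theorem~\ref{thm:upper} with $\kappa=d$ and $\varepsilon=\Delta/3$.
\end{proof}

\section{List of Quantum Query Lower Bounds}\label{sec:lower}

We identify $\psi\in\C^d\otimes\C^d$ with a $d\times d$ matrix, so that $\rho=\psi\psi^\dag$. All our hard oracles are reflections $I-\ket{\chi_\psi}\!\bra{\chi_\psi}$. For reflection access, $\chi_\psi=\sqrt2\,\psi$. For purified access, add one dimension to the environment so that $\ket0$ is orthogonal to every $\psi$, and take $\chi_\psi=\ket0-\psi$. A controlled query replaces $\chi_\psi$ by $\ket1\otimes\chi_\psi$, and we suppress this qubit.

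Each bound below is proved for a decision problem with a fixed entropy threshold and gap. It therefore applies to estimation as well.

\subsection{For classical properties}

The variance term is essentially known \cite{LW19,CWZ25,Wan26}. We record it for both kinds of access.

\begin{lemma}\label{lem:two-point}
For every $\alpha>0$ there are two distributions whose entropies $\mathrm S_\alpha$ differ by $3\varepsilon$ and that take $\Omega(v_\alpha(d)/\varepsilon)$ queries to distinguish, with either kind of access.
\end{lemma}

\begin{proof}
Let $\rho_\theta$ have one diagonal entry $\cos^2\theta$ and $d-1$ entries $\sin^2\theta/(d-1)$. The purification $\sqrt{\rho_\theta}$ moves at unit speed. Put $v=v_\alpha(d)$. For $\alpha=1$, the derivative of the entropy is $\sin(2\theta)(\ln(d-1)+2\ln\cot\theta)$, which is $\Omega(v)$ on $[\pi/12,\pi/6]$.

For $\alpha<1$ take $\theta\in[1/v,2/v]$, and for $\alpha>1$ take $\pi/2-\theta\in[1/v,2/v]$. The two terms of $\tr\rho_\theta^\alpha=\cos^{2\alpha}\theta+(d-1)^{1-\alpha}\sin^{2\alpha}\theta$ then have the same order. One has logarithmic derivative of magnitude $\Theta(v)$, and the other $O(1/v)$. So the entropy again changes at rate $\Omega(v)$.

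Thus two parameters at distance $O(\varepsilon/v)$ give the required gap. Their oracles differ by $O(\varepsilon/v)$ in norm, and the hybrid argument \cite{BBBV97} completes the proof.
\end{proof}

For the Shannon entropy, the bias term was known to be $\widetilde\Omega(\sqrt d)$ \cite{BKT20} and $\Omega(\sqrt{d/(\varepsilon\log d)})$ \cite{CWZ25}. To remove the logarithm we use moment matching \cite{JVHW15,WY16}. We combine it with a one-coordinate hybrid argument and the polynomial method, as Kayal, Magniez, Sen, and Szab\'o \cite{KMSS26} do for image size testing. The nodes adapt those of \v Spalek's dual polynomial for OR \cite{Spa08}.

\paragraph{The hard instances.}
Let $0<\alpha\le1$. If $\alpha=1$ we assume $\varepsilon\ge d^{-2}$, since otherwise Lemma~\ref{lem:two-point} already gives $\Omega(d/\sqrt\varepsilon)$. Put $r=\lceil\log_2d\rceil$, $m=r+2$, and
\[
\mathcal N=\{0,2,3\}\cup\{1,4,9,\dots,r^2\},\qquad
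w(s)=\frac{6(r!)^2}{\prod_{u\in\mathcal N\setminus\{s\}}(u-s)}\quad(s\in\mathcal N).
\]
Up to sign, $\sum_sw(s)g(s)$ is $6(r!)^2$ times the $m$-th divided difference of $g$ on $\mathcal N$. In particular it vanishes on polynomials of degree less than $m$. We have $w(0)=1$ and
\[
\abs{w(j^2)}=\frac{12\,(r!)^2}{(r-j)!\,(r+j)!\,\abs{(j^2-2)(j^2-3)}}=O(j^{-4}).
\]
Also $w(2),w(3)=O(1)$, because $\prod_{j\ge1}(1-s/j^2)$ converges to a nonzero limit for $s=2,3$. Hence $Z=\frac12\sum_s\abs{w(s)}$ satisfies $1\le Z=O(1)$. The positive and negative parts of $w/Z$ are probability distributions $\nu_+$ and $\nu_-$. They have equal moments of order less than $m$, and their common mean is $O(1)$.

Partial fractions give $\sum_sw(s)/(s+t)=t^{-1}\prod_{u\in\mathcal N\setminus\{0\}}(1+t/u)^{-1}$. This is at least $t^{-1}\exp(-3t)$, since $\sum_{u\ne0}1/u<3$. So \eqref{eq:integral} gives
\begin{equation}\label{eq:gap}
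\abs{\E_{\nu_+}f_\alpha-\E_{\nu_-}f_\alpha}\ge\frac{c_\alpha}Z\int_0^\infty t^{\alpha-1}\exp(-3t)\dd t=\Omega(1).
\end{equation}

Let $\gamma=(K\varepsilon/d)^{1/\alpha}$ for a large constant $K$, and let $n=\lfloor d/2\rfloor$. Draw $s_1,\dots,s_n$ independently from $\nu_\pm$. Form the diagonal state with entries
\[
(\lambda_0,\ \gamma s_1,\dots,\gamma s_n,\ \gamma,\dots,\gamma),
\]
where $\lambda_0$ makes the trace $1$. Note that $\gamma d\le K\varepsilon$ is as small a constant as we wish. In the rare event $\lambda_0<0$, we define every acceptance probability to be $0$.

By Chebyshev's inequality, with probability $1-o(1)$ both $\sum s_i$ and $\sum f_\alpha(s_i)$ are within $d^{2/3}$ of their means. In that event $\lambda_0\ge1/2$, and $\tr f_\alpha(\rho)$ is within $O(\gamma^\alpha d^{2/3}\log d)$ of a number $F_\pm$. For $\alpha=1$ this uses $f_1(\gamma s)=\gamma f_1(s)+\gamma s\ln(1/\gamma)$ and $\ln(1/\gamma)=O(\log d)$. Since the first moments agree, \eqref{eq:gap} gives $\abs{F_+-F_-}=\Omega(\gamma^\alpha d)=\Omega(K\varepsilon)$. For $\alpha<1$ we also have $1\le\tr\rho^\alpha\le2$ in that event. So for large $K$, the entropies in the two ensembles lie on opposite sides of a fixed interval of length $3\varepsilon$, with probability $1-o(1)$.

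To compare the ensembles, change the law of one $s_i$ at a time. Call the other coordinates \emph{good} if $\lambda_0\ge1/2$ for all $s_i\in[0,r^2]$. By Hoeffding's inequality, in every hybrid they are good except with probability $\exp(-\Omega(d/r^4))$. Fix good values, and let $q(s)$ be the acceptance probability of an algorithm when $s_i=s$, averaged over a choice of oracle specified below. If we always have
\begin{equation}\label{eq:step}
\abs{\E_{\nu_+}q-\E_{\nu_-}q}\le d^{-2},
\end{equation}
then the total advantage is $o(1)$, and the algorithm does not solve the problem.

\begin{theorem}\label{thm:lb-classical}
For $0<\alpha\le1$, estimating $\mathrm S_\alpha$ of a distribution requires $\Omega((d/\varepsilon)^{1/(2\alpha)})$ queries.
\end{theorem}

\begin{proof}
Use the purification $\sum_j\pm\sqrt{\lambda_j}\ket j\ket j$ with independent uniform signs. The acceptance probability of a $T$-query algorithm has degree at most $4T$ in these amplitudes. Its average over the signs is therefore a polynomial of degree at most $2T$ in the $\lambda_j$. So $q(s)=h(\gamma s)$, where $\deg h\le2T$ and $0\le h\le1$ on $[0,1/2]$.

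V.~Markov's inequality \cite{Riv90} says that a polynomial of degree at most $N$ bounded by $1$ on $[-1,1]$ has $m$-th derivative at most $N^{2m}/(2m-1)!!$ in absolute value there. Rescaling the interval and using the mean value theorem for divided differences, we get
\[
\abs{\E_{\nu_+}q-\E_{\nu_-}q}\le\frac{6(r!)^2}{m!}\cdot\frac{(4\gamma)^m(2T)^{2m}}{(2m-1)!!}\le(16\gamma T^2)^m.
\]
Thus \eqref{eq:step} holds whenever $T\le\gamma^{-1/2}/8$.
\end{proof}

With Theorem~\ref{thm:upper} and Lemma~\ref{lem:two-point}, this proves part 1 of Theorem~\ref{thm:main}.

\subsection{For quantum properties}

She and Yuen \cite{SY23} combined the polynomial method with invariant theory. We use this combination to move a perturbation of $\rho$ entirely into the bras of the oracle.

The acceptance probability of a $T$-query algorithm $\mathcal A$ is an amplitude $\bra0\mathcal A^\dag\Pi\mathcal A\ket0$. It contains $2T$ oracle calls separated by fixed contractions. Replace each call by $I-\ket{\chi_\psi}\!\bra{\chi_\phi}$ and denote the result by $g(\psi,\phi)$. This is a polynomial in $\psi$ and $\bar\phi$, defined for all matrices $\psi$ and $\phi$.

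\begin{lemma}\label{lem:polarize}
There is a polynomial $p$ on $\C^{d\times d}$ such that, for all $\psi$ and $\phi$,
\[
\E_{V,W}\,g(V\psi W,V\phi W)=p(\psi\phi^\dag),
\]
where $V$ and $W$ are independent Haar unitaries. For a state $\rho$, the value $p(\rho)$ is the average acceptance probability on $V\sqrt\rho\,W$, and it depends only on the spectrum of $\rho$.
\end{lemma}

\begin{proof}
For $\phi=\psi$, the left side is a polynomial in $\psi$ and $\bar\psi$ that is invariant under $\psi\mapsto\psi W$. By the first fundamental theorem of invariant theory \cite{GW09}, every such polynomial is a polynomial $p$ in the entries of $\psi\psi^\dag$. Two polynomials in $(\psi,\bar\phi)$ that agree whenever $\phi=\psi$ are equal. The last sentence follows by taking $\psi=\phi=\sqrt\rho$.
\end{proof}

As in the sample lower bounds of \cite{Wan26}, we hide the changing eigenvalue in a random direction inside a large eigenspace.

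\begin{theorem}\label{thm:lb-quantum}
For $0<\alpha\le1$ and either kind of access, there is a threshold for which deciding $\mathrm S_\alpha$ of a state with gap $3\varepsilon$ requires $\Omega(\sqrt d\,(d/\varepsilon)^{1/(2\alpha)}/\log^{3/2}d)$ queries.
\end{theorem}

\begin{proof}
Use the hard instances above, with the oracles randomized as in Lemma~\ref{lem:polarize}. Let $\rho$ be the state for $s_i=1$, let $\psi=\sqrt\rho$, and let $P_0$ project on the coordinate of $\lambda_0$. The state $\rho$ equals $\gamma I$ on a subspace of dimension $N=d-n\ge d/2$. For a unit vector $v$ in this subspace, put
\[
\xi_v=\sqrt\gamma\,vv^\dag-\gamma\lambda_0^{-1/2}P_0.
\]
The matrix $\psi(\psi+(s-1)\xi_v)^\dag=\rho+(s-1)\gamma(vv^\dag-P_0)$ is Hermitian and has the spectrum of the instance with $s_i=s$. Averaging over a uniform $v$, we obtain
\[
q(s)=\E_{V,W}\E_v\,g\bigl(V\psi W,\;V(\psi+(s-1)\xi_v)W\bigr)=\sum_kq_k(s-1)^k.
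\]

The coefficient $q_k$ is a sum over the $\binom{2T}k$ choices of calls at which the perturbation is inserted. Fix $V$ and $W$. An insertion has the form $\ket z\!\bra{V\xi_vW}$, where $\norm z\le2$ and $z$ is independent of $v$. We can realize it by moving the query register into a fresh register,, preparing $z$, and applying $\bra{V\xi_vW}$ to the fresh register at the very end. So each term equals $\ip{\xi_v^{\otimes k}}y$, for a vector $y$ that is independent of $v$ and has norm at most $2^k$.

For independent $v$ and $v'$, we have $\E\abs{\ip v{v'}}^{2k}=\binom{N+k-1}k^{-1}\le(k/N)^k$. Minkowski's inequality, together with $\lambda_0\ge1/2$ and $\gamma\le1/d$, gives
\[
\norm{\E_v\xi_v^{\otimes k}}^2=\E\bigl(\gamma\abs{\ip v{v'}}^2+\gamma^2/\lambda_0\bigr)^k\le(4\gamma k/d)^k\qquad(k\ge1).
\]
Hence $\abs{q_k}\le(24T\sqrt{\gamma/(dk)})^k$. Suppose $T\le\sqrt{d/\gamma}/(96r^{3/2})$. Then $\abs{q_k(s-1)^k}\le4^{-k}$ for all $k\ge m$ and $s\in\mathcal N$. The terms with $k<m$ have equal expectations under $\nu_+$ and $\nu_-$. The difference in \eqref{eq:step} is therefore at most $2\sum_{k\ge m}4^{-k}\le d^{-2}$.
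\end{proof}

With Theorems~\ref{thm:upper} and~\ref{thm:ent-upper} and Lemma~\ref{lem:two-point}, this proves part 2 of Theorem~\ref{thm:main}.

\subsection{The entanglement entropy problem}

For $\alpha=2$, She and Yuen \cite{SY23} proved a lower bound of $\Omega(d^{1/4})$. Later work \cite{WZ25,Weg25,CWZ24,CWZ25} reached $\Omega(\sqrt{d/\Delta})$ at the threshold $a=\ln d-\Delta$. Lifting cannot give more at this threshold, because $O(d/\Delta)$ copies suffice. We gain a further factor $\sqrt d$ from the fact that reflections produce copies of an unknown state only slowly. The estimate \eqref{eq:energy} below expresses this, in the spirit of Aaronson's complexity-theoretic no-cloning theorem \cite{Aar09}.

Let $\nabla^2$ be the Laplacian on the Hermitian matrices of trace $1$, with the Hilbert--Schmidt metric.

\begin{lemma}\label{lem:laplacian}
For a $T$-query algorithm with reflection access, the polynomial of Lemma~\ref{lem:polarize} satisfies $\abs{\nabla^2p(\rho)}\le384\,dT^2$ at every state $\rho$ with spectrum in $[1/(2d),2/d]$.
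\end{lemma}

\begin{proof}
Expectations are over $\psi=V\sqrt\rho\,W$. Put $L=2T$ and $\beta=\sqrt{2/d}$. Let $(H_j)_{j=1}^{d^2}$ be an orthonormal basis of the Hermitian matrices in which all but $H_1$ are traceless. It is also a complex orthonormal basis of $\C^{d\times d}$. Considering the singular values of the map $Y\mapsto Y\psi$ gives
\begin{equation}\label{eq:frame}
\frac1{2d}I\le\sum_j\ket{H_j\psi}\!\bra{H_j\psi}\le\beta^2I.
\end{equation}

\emph{Step 1: derivatives along the orbit.} For a vector-valued polynomial $y(\psi)$, define
\[
D_jy=\frac{\mathrm d}{\mathrm dh}\,y(\exp(ihH_j)\psi)\Big|_{h=0},\qquad
\mathcal E(y)=\E\sum_j\norm{D_jy}^2.
\]
By invariance of the Haar measure, $\mathcal E(y)=\E\ip{\mathcal Cy}y$ for the symmetric operator $\mathcal C=-\sum_jD_j^2$. Suppose $\norm y\le1$. Write $y=\psi\otimes x+y^\perp$ with $x=(\bra\psi\otimes I)y$. A query changes the sign of the first summand, so
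\[
\mathcal E(R_\psi y)-\mathcal E(y)=-4\operatorname{Re}\E\ip{\mathcal C(\psi\otimes x)}{y^\perp}.
\]
The product rule gives $\mathcal C(\psi\otimes x)=\psi\otimes(d\cdot x+\mathcal Cx)-2i\sum_jH_j\psi\otimes D_jx$. The first term is orthogonal to $y^\perp$. By Cauchy--Schwarz and \eqref{eq:frame}, the increment is at most $8\beta\sqrt{\mathcal E(x)}$. The product rule and \eqref{eq:frame} also give $\sqrt{\mathcal E(x)}\le\beta+\sqrt{\mathcal E(y)}$.

So a query increases $\sqrt{\mathcal E}$ by at most $4\beta$, and a fixed contraction does not increase it. Every vector $y$ obtained from a fixed unit vector by contractions and at most $L$ queries satisfies
\begin{equation}\label{eq:energy}
\sqrt{\mathcal E(y)}\le4\beta L.
\end{equation}

\emph{Step 2: holomorphic derivatives.} For such a $y$, let $\partial_\xi y$ be the sum over its queries of the result of replacing that query by $-2\ket\xi\!\bra\psi$. Define $\bar\partial_\xi y$ in the same way with $-2\ket\psi\!\bra\xi$. Then $D_jy=i\partial_{H_j\psi}y-i\bar\partial_{H_j\psi}y$. The triangle inequality and \eqref{eq:frame} give $(\sum_j\norm{\bar\partial_{H_j\psi}y}^2)^{1/2}\le2\beta L$. With \eqref{eq:energy}, we get $(\E\sum_j\norm{\partial_{H_j\psi}y}^2)^{1/2}\le6\beta L$.

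For $j\ge2$, put $\xi_j=H_j(\psi^\dag)^{-1}$. Then
\[
\psi\xi_j^\dag=H_j,\qquad
\sum_{j\ge2}\ket{\xi_j}\!\bra{\xi_j}\le2d\,I\le4d^2\sum_j\ket{H_j\psi}\!\bra{H_j\psi}.
\]
Since $\xi\mapsto\partial_\xi y$ is complex-linear, it follows that
\begin{equation}\label{eq:holo}
\Bigl(\E\sum_{j\ge2}\norm{\partial_{\xi_j}y}^2\Bigr)^{1/2}\le12\,d\beta L.
\end{equation}

\emph{Step 3: the Laplacian.} The sum defining $\nabla^2$ is unchanged when the basis is conjugated by $V$. So Lemma~\ref{lem:polarize} gives
\[
\nabla^2p(\rho)=\E\sum_{j\ge2}\frac{\mathrm d^2}{\mathrm dh^2}\,g(\psi,\psi+h\xi_j)\Big|_{h=0}.
\]
For $1\le t\le L$, write $g(\psi,\psi)=\bra{y_t}R_\psi\ket{z_t}$. Here $z_t$ comes from the part of the circuit before call $t$, and $y_t$ comes from the adjoint of the part after it. Each call is affine in $h$, so the second derivative has two insertions of $-2\ket\psi\!\bra{\xi_j}$ at distinct calls. Grouping the terms by the earlier call gives
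\[
\nabla^2p(\rho)=-4\sum_{t=1}^L\E\sum_{j\ge2}\bra{\partial_{\xi_j}y_t}\bigl(\ket\psi\!\bra{\xi_j}\otimes I\bigr)\ket{z_t}.
\]
By Cauchy--Schwarz and \eqref{eq:holo}, its absolute value is at most $4L\cdot12d\beta L\cdot\sqrt{2d}=96\,dL^2$.
\end{proof}

\begin{theorem}\label{thm:lb-refl}
For every $\alpha>0$, the entanglement entropy problem with $a=\ln d-\Delta$ requires $\Omega(d/\sqrt\Delta)$ queries.
\end{theorem}

\begin{proof}
Let $B_t$ be standard Brownian motion on the traceless Hermitian matrices. Put $\rho_t=I/d+B_t$ and $t_*=K\Delta/d^3$ for a large constant $K$. Let $\theta$ be the minimum of $t_*$ and the first time at which the operator norm $\norm{B_t}$ reaches $1/(2d)$.

The standard bound for Gaussian Hermitian matrices gives $\E\norm{B_{t_*}}=O(\sqrt{dt_*})=O(\sqrt{K\Delta}/d)$. By Doob's inequality, $\theta=t_*$ with probability at least $0.99$ when $\Delta$ is small. Also $\norm{B_{t_*}}_2^2\ge d^2t_*/2$ with probability at least $0.99$.

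For states with spectrum in $[1/(2d),3/(2d)]$, Taylor's theorem gives $\ln d-\mathrm S_\alpha(\rho)=\Theta(d\norm{\rho-I/d}_2^2)$. So for large $K$, we have $\mathrm S_\alpha(\rho_\theta)\le\ln d-\Delta$ with probability at least $0.98$. A correct algorithm must then satisfy $\abs{\E p(\rho_\theta)-p(I/d)}\ge0.3$. On the other hand, Dynkin's formula and Lemma~\ref{lem:laplacian} give
\[
\abs{\E p(\rho_\theta)-p(I/d)}=\frac12\Bigl\lvert\E\int_0^\theta\nabla^2p(\rho_t)\dd t\Bigr\rvert\le\frac{192K\Delta T^2}{d^2}.
\]
Hence $T=\Omega(d/\sqrt\Delta)$.
\end{proof}

With Theorem~\ref{thm:ent-upper} and Lemma~\ref{lem:two-point}, this proves part 3 of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

Up to logarithmic factors, the lifted lower bounds describe the query complexity of Shannon and von Neumann entropy estimation for all combinations of dimension and precision. Four questions remain.

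\begin{enumerate}
\item What is the exact logarithmic factor for the von Neumann entropy with purified access?

Our bounds differ by a factor $\log^{3/2}d$ in the first term. The upper bound is exactly tight for reflection access, and its analogue is exactly tight for distributions.

\item Can these query bounds be achieved with few gates?

The unitary in Lemma~\ref{lem:conversion} is specified only through inner products. An explicit circuit for the resolvent features would make the algorithms practical to compare with those based on singular value transformation.

\item Can the dimension be replaced by the rank?

The factor $\kappa$ in \eqref{eq:hs} is the ambient dimension, even if the state has low rank.

\item What happens for other orders and other functionals?

Our upper bounds stop at $\alpha=2$, where the resolvent integrals cease to converge. With purified access, we do not claim that they are optimal for $1<\alpha\le2$. A description of the functionals that admit the expansions of Theorem~\ref{thm:converse} would help explain when lifting is tight.
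\end{enumerate}

\end{document}
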